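# NORMAL CO-STATES AND TRANSVERSALITY CONDITIONS IN INFINITE HORIZON OPTIMAL CONTROL WITH HÖLDER VALUE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For infinite horizon problems in $\mathbb R^n$ with a continuous value function $V$, Cannarsa and Frankowska proved a maximum principle which may be abnormal, and then ignores the running cost. We show that the abnormal case can be completed by a normal co-state if the dynamics have a locally Lipschitz Jacobian in the state and $V(t_0,\cdot)$ is Hölder continuous near the initial point with exponent larger than $1/2$. Every optimal control then maximizes, in the lexicographic order, at most $n$ abnormal Hamiltonians followed by a normal one. The transversality condition involves the whole expansion of a sequence of supergradients of $V(t_0,\cdot)$. The classical normal form follows when the optimal velocity is relatively interior. For a $\theta$-Hölder Jacobian the critical exponent is $1/(1+\theta)$, and for dynamics $A(t)x+g(t,u)$ continuity suffices. For autonomous problems with Lipschitz Jacobian, bounded Lipschitz cost, discount rate $\lambda$ and trajectories separating at rate at most $\delta$, the result holds at every initial state if $\lambda>\delta/2$, whereas the Lipschitz theory asks for $\lambda>\delta$. Examples show that these thresholds are sharp and that the abnormal terms cannot be omitted in general.

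**Keywords.** Infinite horizon problem, value function, maximum principle, normality, transversality condition, lexicographic order.

## 1. Introduction

Many models of economic growth lead to the discounted problem

$$W(x_0)=\inf\int_0^\infty e^{-\lambda t}\ell(x(t),u(t))\,dt,\qquad x'=f(x,u),\quad u(t)\in U,\quad x(0)=x_0, \tag{1.1}$$

where $\lambda>0$. Since the work of Halkin [14] it is known that its maximum principle may hold only in abnormal form, although the right end point is free. This phenomenon reflects a competition between the discount and the instability of the system. Suppose that $\ell$ is bounded and Lipschitz in $x$, and that any two trajectories driven by the same control satisfy

$$|x_1(t)-x_2(t)|\le Me^{\delta t}|x_1(0)-x_2(0)|\qquad\forall\,t\ge0. \tag{1.2}$$

Then $W$ is Lipschitz for $\lambda>\delta$. For $\lambda<\delta$ it is in general only Hölder continuous, with exponent $\lambda/\delta$.

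Three lines of earlier work are relevant here.

1. Growth conditions of dominating discount type give a normal co-state, often through an explicit formula, cf. [5, 2, 3, 4]. In the situation above they amount to $\lambda>\delta$.

2. Local Lipschitz continuity of the value function gives a normal co-state and sensitivity relations, cf. [24, 20, 15, 13] and [8, Section 6]. For normality alone, a Lipschitz estimate from below at the initial point, called calmness, is enough [8, Theorem 5.4].

3. Without such assumptions one still obtains transversality conditions, but the multiplier of the cost may vanish, cf. [17, 16] and [8, Theorem 5.1].

We work with the nonautonomous problem

$$V(t_0,x_0)=\inf\int_{t_0}^\infty L(t,x(t),u(t))\,dt, \tag{1.3}$$

the infimum being taken over the trajectory-control pairs of

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\qquad x(t_0)=x_0\in\mathbb R^n. \tag{1.4}$$

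Our starting point is the theorem of Cannarsa and Frankowska [8, Theorem 5.1]. If $V(t_0,\cdot)$ is continuous near $x_0$, it associates with every optimal pair $(\bar x,\bar u)$ a co-state $p$ of one of two kinds. Either $p$ is normal and $-p(t_0)$ is a limiting supergradient of $V(t_0,\cdot)$, or $p$ is abnormal and $-p(t_0)$ is a horizontal one. In the second case the maximality condition does not contain $L$, and it may leave whole components of the control undetermined.

We show that the second case is the first step of a finite procedure which ends with a normal co-state. Assume that $D_xf$ is $\theta$-Hölder in $x$ and that $V(t_0,\cdot)$ is Hölder near $x_0$ with exponent larger than $1/(1+\theta)$. Then there are $k\le n$ abnormal co-states $p_1,\dots,p_k$ and a normal co-state $p$ such that $\bar u(t)$ maximizes

$$v\mapsto\big(\langle p_1(t),f\rangle,\dots,\langle p_k(t),f\rangle,\ \langle p(t),f\rangle-L\big)(t,\bar x(t),v)$$

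on $U(t)$ in the lexicographic order, cf. Theorem 5.1 below. The initial values of these co-states are, up to sign, the successive terms in the expansion of one sequence of supergradients of $V(t_0,\cdot)$. Keeping only the leading term gives back the conclusion of [8]. If the transversality condition is dropped, a one-sided Hölder estimate at a single point suffices, cf. Theorem 5.4. When the optimal velocity is relatively interior, $p$ satisfies the classical normal maximum principle, cf. Corollary 5.5. For (1.1) with a Lipschitz Jacobian, all this applies as soon as $\lambda>\delta/2$, and Michel's condition at infinity holds in normal form, cf. Theorem 6.1.

The stronger conclusion requires more than the hypotheses of [8, Theorem 5.1], and this cannot be avoided. It fails for a $C^\infty$ problem with $\lambda=\delta/2$ and $W$ Hölder with exponent $1/2$, cf. Example 6.2. Nor can one ask for $k=0$ under any Hölder exponent less than one, cf. Example 6.3.

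Several ideas used below come from elsewhere. In finite dimensional programming, Yang and Meng [23] traded calmness of order less than one against smoothness of the constraints. There Farkas' lemma gives ordinary multipliers. In optimal control the cone of variations need not be closed, which is a separate obstacle to normality (see [21]) and the reason for the lexicographic order. This order was used for linear systems by Olech [19], and the successive restriction of the control set is analogous to the facial reduction of Borwein and Wolkowicz [7]. The expansion of unbounded sequences is taken from Dudík, Schapire and Telgarsky [11]. Conditions with unbounded sequences of multipliers appear in [1, 18], and the use of Ekeland's principle on the space of controls goes back to [12, 9]. Our contribution is the estimate which transfers such a sequence, without normalizing it, to the optimal pair itself, and the sharp conditions that result.

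Section 2 collects the tools from nonsmooth analysis, and Section 3 contains the assumptions and the properties of $V$ that we need. In Section 4 we prove a quantitative approximate maximum principle for a continuous value function. The main results are in Section 5. Section 6 treats discounted problems and examples. Two elementary lemmas are proved in the appendix.

## 2. Some Elements of Non-Smooth Analysis

We write $B(x,r)$ for the closed ball, $\partial^+\varphi(y)$ for the Fréchet superdifferential, and $\partial_xL$, $\partial_xf$ for Clarke's generalized gradient and Jacobian in $x$. For $a,b\in\mathbb R^N$, the relation $a\preceq b$ means that $a=b$ or that the first nonzero coordinate of $b-a$ is positive. A sum of vectors $\preceq0$ vanishes only if all of them do.

A *flag* in $\mathbb R^n$ is a tuple $(\xi_1,\dots,\xi_k;\xi)$, where $0\le k\le n$, the vectors $\xi_1,\dots,\xi_k$ are orthonormal, and $\xi$ is orthogonal to them. A sequence $q_i\in\mathbb R^n$ *converges* to this flag if the numbers $a_i^j=\langle q_i,\xi_j\rangle$ satisfy

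$$a_i^j\to+\infty\ \ (j\le k),\qquad a_i^{j+1}/a_i^j\to0\ \ (j<k),\qquad q_i-\sum_{j=1}^ka_i^j\xi_j\to\xi .$$

Flags are the canonical representations of the astral points of [11], where the next lemma can be found in other terms.

**Lemma 2.1.** *a) Every sequence in $\mathbb R^n$ has a subsequence converging to a flag.*

*b) If $q_i$ converges to $(\xi_1,\dots,\xi_k;\xi)$ and $\limsup_i\langle q_i,\nu\rangle\le b$ for some $\nu\in\mathbb R^n$, $b\in\mathbb R$, then*

$$\big(\langle\xi_1,\nu\rangle,\dots,\langle\xi_k,\nu\rangle,\langle\xi,\nu\rangle-b\big)\preceq0 .$$

*If $\langle q_i,\nu\rangle\to b$, this vector is zero.*

Let $\varphi$ be continuous on $B(x_0,r)$. We denote by $\partial^{\mathrm{fl},+}\varphi(x_0)$ the set of all flags that are limits of sequences $q_i\in\partial^+\varphi(y_i)$ with $y_i\to x_0$. If such a flag has $k=0$, then $\xi$ is a limiting supergradient of $\varphi$ at $x_0$. If $k\ge1$, then $\xi_1=\lim q_i/|q_i|$ is a horizontal limiting supergradient in the sense of [8]. Set

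$$\mu_\varphi(\rho)=\sup\{|\varphi(y)-\varphi(z)|:\ y,z\in B(x_0,r),\ |y-z|\le\rho\}.$$

For $\alpha\in[0,1[$, we say that $\varphi$ is *of class $c^\alpha$* if $\mu_\varphi(\rho)=o(\rho^\alpha)$ as $\rho\to0+$. Hölder continuity with an exponent larger than $\alpha$ implies this property. Every continuous $\varphi$ is of class $c^0$.

**Lemma 2.2.** *Let $\rho,\omega>0$ satisfy $\omega\ge\mu_\varphi(\rho)$, and define*

$$\varphi_\rho(x)=\max_{y\in B(x_0,r)}\Big\{\varphi(y)-\frac{\omega}{\rho^2}|y-x|^2\Big\}.$$

*If $x\in B(x_0,r)$ and $y$ attains the maximum, then $\varphi(x)\le\varphi_\rho(x)\le\varphi(x)+2\omega$ and $|y-x|\le2\rho$. If moreover $|y-x_0|<r$, then $2\omega\rho^{-2}(y-x)\in\partial^+\varphi(y)$.*

## 3. Value Function and Supporting Functions

Let $f:\mathbb R_+\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, $L:\mathbb R_+\times\mathbb R^n\times\mathbb R^m\to\mathbb R_+$ and $U:\mathbb R_+\rightsquigarrow\mathbb R^m$.

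**Assumptions (H1):**

i) *$U$ is measurable with closed nonempty images, and $f(\cdot,x,\cdot)$, $L(\cdot,x,\cdot)$ are Lebesgue-Borel measurable for every $x$;*

ii) *for some $c\in L^1_{loc}$ we have $|f(t,x,u)|\le c(t)(1+|x|)$ for a.e. $t$, all $x$ and all $u\in U(t)$;*

iii) *for every $R>0$ there is $c_R\in L^1_{loc}$ such that, for a.e. $t$, all $u\in U(t)$ and all $x,y\in B(0,R)$,*

$$L(t,x,u)\le c_R(t),\qquad|f(t,x,u)-f(t,y,u)|+|L(t,x,u)-L(t,y,u)|\le c_R(t)|x-y|.$$

These conditions follow from the assumptions on the data in [8, Theorem 5.1]. No convexity is required. The smoothness of $f$ will be measured by a number $\alpha\in\{0\}\cup[1/2,1[$.

**Assumption (H2)$_\alpha$:** *If $\alpha\in[1/2,1[$, write $\alpha=1/(1+\theta)$ with $\theta\in\,]0,1]$. We require that $f(t,\cdot,u)$ be differentiable and that, for $t,u,x,y$ as in iii),*

$$|D_xf(t,x,u)-D_xf(t,y,u)|\le c_R(t)|x-y|^\theta .$$

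*If $\alpha=0$, we require that $f(t,x,u)=A(t)x+g(t,u)$.*

The running cost remains merely locally Lipschitz in $x$. A control is a measurable selection of $U$, and $x(\cdot;s,y,u)$ is the trajectory of the control $u$ passing through $y$ at time $s$. We set

$$\mathcal H(t,x,p,u)=\langle p,f(t,x,u)\rangle-L(t,x,u),\qquad H(t,x,p)=\sup_{u\in U(t)}\mathcal H(t,x,p,u).$$

A pair is optimal at $(t_0,x_0)$ if $V(t_0,x_0)<\infty$ and it attains the infimum in (1.3).

Fix a trajectory-control pair $(\bar x,\bar u)$ with $\bar x(t_0)=x_0$, and let $T>t_0$. For a control $u$ define

$$x_u=x(\cdot;T,\bar x(T),u),\qquad J_T(u)=\int_{t_0}^TL(t,x_u(t),u(t))\,dt .$$

By Gronwall's lemma, the trajectories $x_u$ are uniformly bounded on $[t_0,T]$.

**Definition 3.1.** A continuous function $\Phi:B(x_0,r)\to\mathbb R$, where $r>0$, *supports* $(\bar x,\bar u)$ on $[t_0,T]$ if

$$J_T(u)-J_T(\bar u)\ge\Phi(x_u(t_0))-\Phi(x_0)\qquad\text{whenever }x_u(t_0)\in B(x_0,r).$$

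If $(\bar x,\bar u)$ is optimal, then following $u$ up to time $T$ and $\bar u$ afterwards shows that

$$J_T(u)-J_T(\bar u)\ge V(t_0,x_u(t_0))-V(t_0,x_0). \tag{3.1}$$

So $V(t_0,\cdot)$, if it is continuous on $B(x_0,r)$, supports $(\bar x,\bar u)$ on every $[t_0,T]$. Pointwise estimates also produce supporting functions.

**Lemma 3.2.** *Assume (H1), let $\alpha\in[0,1[$ and let $(\bar x,\bar u)$ be optimal at $(t_0,x_0)$. Suppose that one of the following conditions holds:*

a) *$V(t_0,y)\ge V(t_0,x_0)-o(|y-x_0|^\alpha)$ as $y\to x_0$;*

b) *for arbitrarily large $T$, $\ V(T,z)\le V(T,\bar x(T))+o(|z-\bar x(T)|^\alpha)$ as $z\to\bar x(T)$;*

c) *the function $I(y)=\int_{t_0}^\infty L(t,x(t;t_0,y,\bar u),\bar u(t))\,dt$ satisfies $I(y)\le I(x_0)+o(|y-x_0|^\alpha)$ as $y\to x_0$.*

*Then, for arbitrarily large $T$, some function of class $c^\alpha$ supports $(\bar x,\bar u)$ on $[t_0,T]$.*

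*Proof.* By dynamic programming, $I(x_0)=V(t_0,x_0)=J_T(\bar u)+V(T,\bar x(T))$. Assume c). For $z$ near $\bar x(T)$ put $y=x(t_0;T,z,\bar u)$. Gronwall's lemma gives $|y-x_0|\le C|z-\bar x(T)|$ and

$$V(T,z)\le I(y)-J_T(\bar u)+C|y-x_0| .$$

Since $\alpha<1$, condition b) follows.

Write $s=|x_u(t_0)-x_0|$. If $s=0$, then $J_T(u)\ge J_T(\bar u)$ by (3.1). We claim that, for arbitrarily large $T$,

$$J_T(u)-J_T(\bar u)\ge-o(s^\alpha)\quad\text{as }s\to0+,\ \text{uniformly in }u. \tag{3.2}$$

Under a) this follows from (3.1). Under b), let $\tilde x=x(\cdot;t_0,x_0,u)$, so that $|\tilde x-x_u|\le Cs$ on $[t_0,T]$. Then

$$J_T(\bar u)+V(T,\bar x(T))=V(t_0,x_0)\le J_T(u)+Cs+V(T,\tilde x(T)),$$

and (3.2) follows again.

Because $J_T\ge0$, (3.2) yields for every $\eta>0$ a constant $C_\eta\ge0$ such that $J_T(u)-J_T(\bar u)\ge-\eta s^\alpha-C_\eta s$ whenever $s>0$. Set $\psi(0)=0$ and $\psi(s)=\inf_{\eta>0}(\eta s^\alpha+C_\eta s)$ for $s>0$. The function $\psi$ is nondecreasing and concave, and $\psi(s)=o(s^\alpha)$. Hence it is continuous and subadditive. The function $\Phi(y)=-\psi(|y-x_0|)$ supports $(\bar x,\bar u)$ and satisfies $\mu_\Phi\le\psi$. □

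For discounted problems we shall use a classical estimate, cf. [6, Chapter III].

**Proposition 3.3.** *Let the data of (1.1) satisfy (H1) and (1.2) with $\delta>0$. Suppose that $0\le\ell\le M$ and that $\ell(\cdot,u)$ is $M$-Lipschitz for every $u\in U$. Then $W$ is Hölder continuous with exponent $\lambda/\delta$ if $\lambda<\delta$, and with every exponent $\beta<1$ if $\lambda\ge\delta$.*

*Proof.* Let $s=|y-z|\in\,]0,1]$. Using the same control from both points, we get

$$|W(y)-W(z)|\le M\int_0^\infty e^{-\lambda t}\min\{1,Me^{\delta t}s\}\,dt .$$

If $\lambda<\delta$, splitting the integral at the time when $e^{\delta t}s=1$ gives the bound $Cs^{\lambda/\delta}$. If $\lambda\ge\delta$, use $\min\{1,a\}\le a^\beta$. For $s>1$ the boundedness of $W$ suffices. □

## 4. Approximate Maximum Principle for Continuous Value Function

We need the following special case of Clarke's nonsmooth maximum principle, see [10, Theorem 22.26] or [22, Theorem 6.2.1].

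**Proposition 4.1.** *Let $f$, $U$ and a running cost $\Lambda$ satisfy (H1) on $[t_0,T]$, and let $\psi\in C^1(\mathbb R^n)$. Suppose that $(x,u)$ minimizes $\psi(z(t_0))+\int_{t_0}^T\Lambda(t,z(t),v(t))\,dt$ among the trajectory-control pairs $(z,v)$ with $z(T)=x(T)$ and $z$ uniformly close to $x$. Then there is an absolutely continuous $p$ with $p(t_0)=\nabla\psi(x(t_0))$ such that, for a.e. $t$,*

$$-p'(t)\in\partial_xf(t,x(t),u(t))^*p(t)-\partial_x\Lambda(t,x(t),u(t))$$

*and $u(t)$ maximizes $v\mapsto\langle p(t),f(t,x(t),v)\rangle-\Lambda(t,x(t),v)$ on $U(t)$.*

The multiplier of the cost can be taken equal to one because the initial point is free. Indeed, if it were zero, then $p(t_0)=0$ and $|p'|\le c_R|p|$, so all multipliers would vanish.

Given $T$, choose $R$ such that all the $x_u$ remain in $B(0,R-1)$ on $[t_0,T]$, and put

$$\kappa=1+c_R+(1+R)c,\qquad d(u,v)=\int_{\{t\in[t_0,T]:\,u(t)\ne v(t)\}}\kappa(t)\,dt .$$

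On $B(0,R)$, the function $\kappa$ bounds $|f|$, $L$ and their Lipschitz constants. Norms in this section are taken on $[t_0,T]$.

**Theorem 4.2.** *Assume (H1) and let $\Phi$ support $(\bar x,\bar u)$ on $[t_0,T]$. There exist $C,\varepsilon_0>0$ with the following property. For all $\varepsilon,\rho\in\,]0,\varepsilon_0]$ and all positive $\omega\ge\mu_\Phi(\rho)$, there are a control $u$, a point $y$, a vector $q\in\partial^+\Phi(y)$ and an absolutely continuous $p:[t_0,T]\to\mathbb R^n$ such that, with $x=x_u$,*

$$d(u,\bar u)\le\varepsilon,\qquad\|x-\bar x\|_\infty\le C\varepsilon,\qquad|y-x_0|\le C\varepsilon+2\rho, \tag{4.1}$$

$$p(t_0)=-q,\qquad|q|\le4\omega/\rho,\qquad\|p\|_\infty\le C(1+|q|), \tag{4.2}$$

*and, for a.e. $t\in[t_0,T]$,*

$$-p'(t)\in\partial_xf(t,x(t),u(t))^*p(t)-\partial_xL(t,x(t),u(t)), \tag{4.3}$$

$$H(t,x(t),p(t))-\mathcal H(t,x(t),p(t),u(t))\le\frac{2\omega}{\varepsilon}\,\kappa(t). \tag{4.4}$$

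*Proof.* The controls on $[t_0,T]$, identified when equal a.e., form a complete metric space for $d$. Indeed, by the Borel-Cantelli lemma every Cauchy sequence has a subsequence which is eventually constant at a.e. $t$. Let $C=2(1+\|\kappa\|_1)e^{\|\kappa\|_1}$. Gronwall's lemma gives $\|x_u-x_v\|_\infty\le C\,d(u,v)$, and it follows that $J_T$ is Lipschitz for $d$. Choose $\varepsilon_0\le1$ with $(C+2)\varepsilon_0<r$.

Let $\Phi_\rho$ be as in Lemma 2.2. On the closed set $X=\{v:\ x_v(t_0)\in B(x_0,r)\}$ consider the continuous functional

$$G(v)=J_T(v)-\Phi_\rho(x_v(t_0)).$$

For $v\in X$, the supporting property and Lemma 2.2 yield

$$G(\bar u)\le J_T(\bar u)-\Phi(x_0)\le J_T(v)-\Phi(x_v(t_0))\le G(v)+2\omega .$$

By Ekeland's principle [12], there is $u\in X$ with $d(u,\bar u)\le\varepsilon$ which minimizes $G+(2\omega/\varepsilon)\,d(\cdot,u)$ on $X$. Put $x=x_u$ and let $y$ attain the maximum defining $\Phi_\rho(x(t_0))$. Then (4.1) holds, so $x(t_0)$ and $y$ are interior to $B(x_0,r)$. By Lemma 2.2, the vector $q=2\omega\rho^{-2}(y-x(t_0))$ belongs to $\partial^+\Phi(y)$ and $|q|\le4\omega/\rho$.

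Let $\psi(z)=\omega\rho^{-2}|y-z|^2$. We have $-\Phi_\rho\le\psi-\Phi(y)$, with equality at $x(t_0)$. Hence $(x,u)$ satisfies the assumption of Proposition 4.1 with

$$\Lambda(t,z,v)=L(t,z,v)+\frac{2\omega}{\varepsilon}\,\kappa(t)\,\mathbf 1_{\{v\ne u(t)\}} .$$

Since $\nabla\psi(x(t_0))=-q$ and the added term does not depend on $z$, we obtain $p$ satisfying $p(t_0)=-q$, (4.3) and (4.4). Finally, $|p'|\le\kappa(|p|+1)$ gives the last estimate in (4.2). □

**Remark 4.3.** With $\Phi=V(t_0,\cdot)$, this theorem needs only the hypotheses of [8, Theorem 5.1]. That result corresponds to dividing $p$ by $1+|q|$ and letting $\varepsilon\to0$, $\rho\to0$, $\omega/\varepsilon\to0$ and $T\to\infty$. The division erases the cost when $|q|\to\infty$. In the next section we avoid it by using the bound on $|q|$ in (4.2).

## 5. Maximum Principle and Transversality Condition for Hölder Value Function

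Along $(\bar x,\bar u)$ we write

$$A(t)=D_xf(t,\bar x(t),\bar u(t)),$$

$$\Delta f(t,v)=f(t,\bar x(t),v)-f(t,\bar x(t),\bar u(t)),\qquad\Delta L(t,v)=L(t,\bar x(t),v)-L(t,\bar x(t),\bar u(t)).$$

**Theorem 5.1.** *Assume (H1) and (H2)$_\alpha$. Let $(\bar x,\bar u)$ be optimal at $(t_0,x_0)$ and let $V(t_0,\cdot)$ be of class $c^\alpha$ on a ball centered at $x_0$. Then there exist $0\le k\le n$ and locally absolutely continuous functions $p_1,\dots,p_k,p:[t_0,+\infty[\,\to\mathbb R^n$ which satisfy, for a.e. $t\ge t_0$, the adjoint relations*

$$-p_j'(t)=A(t)^*p_j(t)\quad(1\le j\le k),\qquad-p'(t)\in A(t)^*p(t)-\partial_xL(t,\bar x(t),\bar u(t)) \tag{5.1}$$

*and the maximality condition*

$$\big(\langle p_1(t),\Delta f(t,v)\rangle,\dots,\langle p_k(t),\Delta f(t,v)\rangle,\ \langle p(t),\Delta f(t,v)\rangle-\Delta L(t,v)\big)\preceq0\qquad\forall\,v\in U(t), \tag{5.2}$$

*together with the transversality condition*

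$$\big(-p_1(t_0),\dots,-p_k(t_0);-p(t_0)\big)\in\partial_x^{\mathrm{fl},+}V(t_0,x_0). \tag{5.3}$$

**Remark 5.2.** Let $U^0(t)=U(t)$, and let $U^j(t)$ be the set of maximizers of $\langle p_j(t),f(t,\bar x(t),\cdot)\rangle$ on $U^{j-1}(t)$. Condition (5.2) says that $\bar u(t)$ belongs to $U^k(t)$ and maximizes the normal Hamiltonian $\mathcal H(t,\bar x(t),p(t),\cdot)$ on this set. If $k=0$, this is alternative i) of [8, Theorem 5.1]. If $k\ge1$, then $p_1$ alone satisfies alternative ii), and the conditions on $p_2,\dots,p_k,p$ are additional.

The main step is the next lemma, in which the co-states are normal and solve the exact adjoint equation along $(\bar x,\bar u)$. Define

$$\Gamma(t,\pi)=\sup_{v\in U(t)}\big(\langle\pi,\Delta f(t,v)\rangle-\Delta L(t,v)\big)\ge0 .$$

For a.e. $t$, the function $\Gamma(t,\cdot)$ is globally Lipschitz, because $\Delta f(t,\cdot)$ is bounded on $U(t)$.

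**Lemma 5.3.** *Assume (H1) and (H2)$_\alpha$. Let $T_i\to\infty$ and let $\Phi_i$ be functions of class $c^\alpha$ supporting $(\bar x,\bar u)$ on $[t_0,T_i]$. After passing to a subsequence, there exist $y_i\to x_0$, $q_i\in\partial^+\Phi_i(y_i)$ and a locally integrable selection $\zeta(t)\in\partial_xL(t,\bar x(t),\bar u(t))$ such that the solutions of*

$$-\pi_i'=A^*\pi_i-\zeta,\qquad\pi_i(t_0)=-q_i$$

*satisfy $\Gamma(t,\pi_i(t))\to0$ for a.e. $t\ge t_0$.*

*Proof.* **Step 1: a fixed horizon.** Fix $T=T_i$ and $\Phi=\Phi_i$. Constants $C$ in this step may depend on $i$ but not on $\rho$. For small $\rho>0$ let

$$\omega=\mu_\Phi(\rho)+\rho,\qquad\varepsilon=\rho^\alpha\ \text{ if }\alpha>0,\qquad\varepsilon=\sqrt\omega\ \text{ if }\alpha=0 .$$

Then $\omega=o(\rho^\alpha)$. In both cases $\varepsilon\to0$ and $\omega/\varepsilon\to0$ as $\rho\to0$. Take $u,x,y,q,p$ from Theorem 4.2 and let $E=\{t\in[t_0,T]:u(t)\ne\bar u(t)\}$.

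Since $f$ is $C^1$ in $x$, (4.3) reads $-p'=\tilde A^*p-\tilde\zeta$, where $\tilde A(t)=D_xf(t,x(t),u(t))$ and $\tilde\zeta$ is an integrable selection of $\partial_xL(t,x(t),u(t))$. Let $\tilde\pi$ solve

$$-\tilde\pi'=A^*\tilde\pi-\tilde\zeta,\qquad\tilde\pi(t_0)=-q .$$

Suppose first that $\alpha>0$. Off $E$ we have $|\tilde A-A|\le\kappa\,(C\varepsilon)^\theta$, and on $E$ we have $|\tilde A-A|\le2\kappa$. By (4.1), $\|\tilde A-A\|_1\le C\varepsilon^\theta$. Gronwall's lemma and (4.2) then give

$$\|\tilde\pi-p\|_\infty\le C(1+|q|)\,\varepsilon^\theta .$$

For a.e. $t\notin E$, replacing $(x(t),p(t))$ by $(\bar x(t),\tilde\pi(t))$ in (4.4) changes its left-hand side by at most

$$2\kappa(t)\Big(|\tilde\pi(t)-p(t)|+(1+|p(t)|)\,|x(t)-\bar x(t)|\Big).$$

Consequently

$$\Gamma(t,\tilde\pi(t))\le\kappa(t)\Big(\frac{2\omega}{\varepsilon}+C(1+|q|)\,\varepsilon^\theta\Big)\qquad\text{for a.e. }t\in[t_0,T]\setminus E .$$

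The identity $\alpha\theta=1-\alpha$ now gives the decisive estimate

$$|q|\,\varepsilon^\theta\le4\omega\rho^{\alpha\theta-1}=4\omega\rho^{-\alpha}\to0 .$$

Suppose next that $\alpha=0$. Then $\tilde A=A$, so $\tilde\pi=p$, and $f(t,z,v)-f(t,z,\bar u(t))$ does not depend on $z$. Only the terms containing $L$ change in (4.4). Hence $\Gamma(t,\tilde\pi(t))\le\kappa(t)(2\omega/\varepsilon+C\varepsilon)$ a.e. off $E$.

In both cases, $\Gamma(t,\tilde\pi(t))\le\gamma(\rho)\kappa(t)$ a.e. in $[t_0,T]\setminus E$, where $\gamma(\rho)\to0$ as $\rho\to0$.

**Step 2: increasing horizons.** For each $i$, take $\rho$ small in Step 1. We obtain $u_i,x_i,y_i,q_i,\tilde\zeta_i,\tilde\pi_i,E_i$ and a function $h_i\ge0$ on $[t_0,T_i]$ such that $\Gamma(t,\tilde\pi_i(t))\le h_i(t)$ a.e. off $E_i$ and

$$\operatorname{meas}(E_i)+\|x_i-\bar x\|_{L^\infty(t_0,T_i)}+|y_i-x_0|+\int_{t_0}^{T_i}h_i(t)\,dt\le2^{-i}.$$

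These bounds are summable. So, for a.e. $t\ge t_0$, we have $h_i(t)\to0$ and $t\notin E_i$ for all large $i$. Thus

$$\Gamma(t,\tilde\pi_i(t))\to0\qquad\text{for a.e. }t\ge t_0. \tag{5.4}$$

**Step 3: a common selection.** On any interval $[t_0,S]$ and for large $i$, we have $|\tilde\zeta_i|\le c_R$ with $R=2+\max_{[t_0,S]}|\bar x|$. By the Dunford-Pettis theorem and a diagonal argument, a subsequence of $\tilde\zeta_i$ converges weakly in every $L^1(t_0,S;\mathbb R^n)$ to some $\zeta$.

For a.e. $t$ and all large $i$, $\tilde\zeta_i(t)\in\partial_xL(t,x_i(t),\bar u(t))$. By upper semicontinuity of the generalized gradient, the distance from $\tilde\zeta_i(t)$ to the compact convex set $\partial_xL(t,\bar x(t),\bar u(t))$ tends to zero. Mazur's theorem implies that $\zeta(t)$ belongs to this set a.e.

Let $Z$ be the matrix solution of $Z'=-A^*Z$, $Z(t_0)=\mathrm{Id}$. For every $t\ge t_0$,

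$$\pi_i(t)-\tilde\pi_i(t)=Z(t)\int_{t_0}^tZ(s)^{-1}\big(\zeta(s)-\tilde\zeta_i(s)\big)\,ds\to0 .$$

The conclusion follows from (5.4) and the Lipschitz continuity of $\Gamma(t,\cdot)$. □

*Proof of Theorem 5.1.* By (3.1), Lemma 5.3 applies with $\Phi_i=V(t_0,\cdot)$ for all $i$. By Lemma 2.1 a), we may assume that $q_i$ converges to a flag $(\xi_1,\dots,\xi_k;\xi)$. This flag belongs to $\partial_x^{\mathrm{fl},+}V(t_0,x_0)$.

Let $\pi^0$ solve $-(\pi^0)'=A^*\pi^0-\zeta$, $\pi^0(t_0)=0$, so that $\pi_i=\pi^0-Zq_i$. Define

$$p_j=-Z\xi_j,\qquad p=\pi^0-Z\xi .$$

Then (5.1) and (5.3) hold. Fix $t$ such that $\Gamma(t,\pi_i(t))\to0$, and let $v\in U(t)$. The definition of $\Gamma$ gives

$$\limsup_{i\to\infty}\big\langle q_i,-Z(t)^*\Delta f(t,v)\big\rangle\le\Delta L(t,v)-\langle\pi^0(t),\Delta f(t,v)\rangle .$$

Lemma 2.1 b) turns this inequality into (5.2). □

The next result replaces the calmness assumption of [8, Theorem 5.4] by calmness of order $\alpha$. The value function may be discontinuous and may take infinite values.

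**Theorem 5.4.** *Assume (H1) and (H2)$_\alpha$, and let $(\bar x,\bar u)$ be optimal at $(t_0,x_0)$. If one of the conditions a), b), c) of Lemma 3.2 holds, then (5.1) and (5.2) have a solution with $0\le k\le n$ and $p_1(t_0),\dots,p_k(t_0)$ orthonormal. In particular, this is the case if $f=A(t)x+g(t,u)$ and $V(t_0,\cdot)$ is lower semicontinuous at $x_0$.*

*Proof.* Apply Lemma 5.3 to the functions provided by Lemma 3.2 and repeat the preceding proof, in which the choice $\Phi_i=V(t_0,\cdot)$ was needed only for (5.3). For $\alpha=0$, condition a) is lower semicontinuity at $x_0$. □

We now identify control values that the abnormal co-states never discard. Let $U_*(t)$ be the set of $v\in U(t)$ such that $\bar x'(t)$ is a convex combination of points of $f(t,\bar x(t),U(t))$ in which $f(t,\bar x(t),v)$ has positive weight. This set does not depend on $L$.

**Corollary 5.5.** *Under the assumptions of Theorem 5.1 or 5.4, for a.e. $t\ge t_0$ the control $\bar u(t)$ maximizes $\mathcal H(t,\bar x(t),p(t),\cdot)$ on $U_*(t)$. If $\bar x'(t)$ lies in the relative interior of $\operatorname{co}f(t,\bar x(t),U(t))$ for a.e. $t$, then the classical normal maximality condition holds:*

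$$\mathcal H(t,\bar x(t),p(t),\bar u(t))=H(t,\bar x(t),p(t))\qquad\text{a.e. in }[t_0,+\infty[ .$$

*Proof.* By (5.2), the vector $a(v)=(\langle p_j(t),\Delta f(t,v)\rangle)_{j\le k}$ satisfies $a(v)\preceq0$ for all $v\in U(t)$. If $v\in U_*(t)$, then a combination of such vectors with positive weights, one of which is $a(v)$, vanishes. Hence $a(v)=0$, and the last coordinate in (5.2) is nonpositive. Under the relative interior condition, $U_*(t)=U(t)$. □

The interior condition holds, for instance, when $f$ is affine in $u$, $U(t)$ is convex and $\bar u(t)$ is in its relative interior. No controllability of the linearized system is needed.

**Remark 5.6.** Let $f=A(t)x+g(t,u)$ and $L=L_1(t,x)+L_2(t,u)$, with $L_1$ convex in $x$. Then (5.1) and (5.2) imply that $(\bar x,\bar u)$ is optimal on each $[t_0,T]$ among the pairs $(x,u)$ with the same end points. Indeed, the function $\langle p_j,x-\bar x\rangle'=\langle p_j,\Delta f(\cdot,u)\rangle$ has zero integral. By (5.2) and induction on $j$, it vanishes a.e. The last coordinate of (5.2) and the convexity of $L_1$ then give

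$$\langle p,x-\bar x\rangle'\le L(\cdot,x,u)-L(\cdot,\bar x,\bar u),$$

and it remains to integrate.

## 6. Discounted Problems and Sharpness of the Assumptions

For problem (1.1) the hypothesis on the value function can be checked on the data. We also obtain the behavior at infinity of the Hamiltonians. Formula (6.1) below was found by Michel [17], with a multiplier of the cost that may vanish.

**Theorem 6.1.** *Let the data of (1.1) satisfy (H1) and (H2)$_\alpha$ with $\alpha\in[1/2,1[$, and (1.2) with $\delta>0$. Suppose that $0\le\ell\le M$ and that $\ell(\cdot,u)$ is $M$-Lipschitz for every $u\in U$. If*

$$\lambda>\alpha\delta,$$

*then for every $x_0$ and every optimal pair $(\bar x,\bar u)$ there exist $p_1,\dots,p_k,p$ satisfying (5.1)–(5.3) with $t_0=0$ and $L=e^{-\lambda t}\ell$. They can be chosen so that, for a.e. $t\ge0$, we have $\langle p_j(t),\bar x'(t)\rangle=0$ for $1\le j\le k$ and*

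$$\mathcal H(t,\bar x(t),p(t),\bar u(t))=-\lambda\int_t^\infty e^{-\lambda s}\ell(\bar x(s),\bar u(s))\,ds. \tag{6.1}$$

*Proof.* By Proposition 3.3, $W$ is Hölder with an exponent larger than $\alpha$. We use the classical change of time. Consider the problem with state $(x,s)\in\mathbb R^{n+1}$, control $(u,\gamma)\in U\times[1/2,3/2]$, dynamics

$$x'=\gamma f(x,u),\qquad s'=\gamma,$$

and running cost $\gamma e^{-\lambda s}\ell(x,u)$. It satisfies (H1) and (H2)$_\alpha$. The bi-Lipschitz substitution $\tau=\int_0^t\gamma$ shows that its value function at time zero is $e^{-\lambda s}W(x)$, which is of class $c^\alpha$ near $(x_0,0)$. It also shows that the trajectory $(\bar x(t),t)$ with control $(\bar u,1)$ is optimal. Apply Theorem 5.1 to this pair, and denote the co-states by $(p_j,\chi_j)$ and $(p,\chi)$.

The flag in (5.3) is the limit of supergradients $(q_i,r_i)$ at points $(y_i,s_i)\to(x_0,0)$. Necessarily

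$$e^{\lambda s_i}q_i\in\partial^+W(y_i),\qquad r_i=-\lambda e^{-\lambda s_i}W(y_i)\to-\lambda W(x_0).$$

Lemma 2.1 b) gives $\chi_j(0)=0$ and $\chi(0)=\lambda W(x_0)$. Therefore $(-p_1(0),\dots,-p_k(0);-p(0))$ is a flag in $\mathbb R^n$ and is the limit of $q_i$. It is also the limit of $e^{\lambda s_i}q_i$, because $e^{\lambda s_i}\to1$. This proves (5.3) for $W$.

By the product rule for generalized gradients, the adjoint relations split into (5.1) and

$$\chi_j'=0,\qquad\chi'(t)=-\lambda e^{-\lambda t}\ell(\bar x(t),\bar u(t)).$$

Thus $\chi_j\equiv0$, and $-\chi(t)$ is the right-hand side of (6.1). The maximality condition states that $(v,\gamma)=(\bar u(t),1)$ is a lexicographic maximizer of

$$\gamma\,\Big(\langle p_1(t),f(\bar x(t),v)\rangle,\dots,\langle p_k(t),f(\bar x(t),v)\rangle,\ \mathcal H(t,\bar x(t),p(t),v)+\chi(t)\Big).$$

Taking $\gamma=1$ gives (5.2). Taking $v=\bar u(t)$ and $\gamma=1/2,\ 3/2$ shows that the vector in brackets vanishes at $\bar u(t)$, which gives the remaining assertions. □

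In the examples, $h\in C^\infty(\mathbb R;[0,1])$ equals $0$ on $]-\infty,1/2]$ and $1$ on $[1,+\infty[$.

**Example 6.2 (the thresholds are sharp).** Let $\alpha\in[1/2,1[$, $0<\lambda\le\alpha$ and $0<\eta\le1$. Choose a compactly supported $\sigma\in C^\infty(\mathbb R;[-2,2])$ with $\sigma(s)=s$ for $|s|\le1$. Consider (1.1) for the system

$$y'=y+\eta\,|\sigma(z)|^{1/\alpha},\qquad z'=-z+u,\qquad w'=-w,\qquad u\in[-1,1],$$

with initial state $(0,0,1)$ and

$$\ell=4+\sigma(w)\sigma(z)+Kh(y),\qquad K=2+\lambda\eta^{-\alpha}.$$

All the assumptions of Theorem 6.1 hold with $\delta=1$, except $\lambda>\alpha\delta$. By Proposition 3.3, $W$ is Hölder with exponent $\lambda$. For $\alpha=1/2$ the data are $C^\infty$.

We claim that $\bar u=0$, whose cost is $4/\lambda$, is optimal. For any other control we have $|z|\le1$ and $z\not\equiv0$. Hence

$$y(t)=\eta e^t\int_0^te^{-s}|z(s)|^{1/\alpha}\,ds$$

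is nondecreasing and reaches $1$ at some time $\tau$. By Hölder's inequality,

$$\int_0^\tau e^{-(\lambda+1)s}|z|\,ds\le e^{(\alpha-\lambda)\tau}\Big(\int_0^\tau e^{-s}|z|^{1/\alpha}ds\Big)^{\alpha}\Big(\int_0^\infty e^{-s/(1-\alpha)}ds\Big)^{1-\alpha}\le\eta^{-\alpha}e^{-\lambda\tau}.$$

After time $\tau$ we have $\ell\ge4+(K-1)$. So the cost exceeds $4/\lambda$ by at least

$$\Big(\frac{K-1}{\lambda}-\eta^{-\alpha}\Big)e^{-\lambda\tau}>0,$$

which proves the claim.

Along the optimal pair, $A(t)=\operatorname{diag}(1,-1,-1)$. Condition (5.2) with $v=\pm1$ forces the $z$-components of $p_1,\dots,p_k,p$ to vanish. But (5.1) gives $p_z'=p_z+e^{-(\lambda+1)t}$. Hence (5.1) and (5.2) have no solution, whatever $k$ is.

Taking $\lambda=\alpha$, we see that $o$ cannot be replaced by $O$ in the hypotheses of Theorems 5.1 and 5.4, and that Theorem 6.1 fails for $\lambda=\alpha\delta$. Since $\bar u$ is interior, the same threshold is sharp for the classical normal form in Corollary 5.5. The Lipschitz constant of $f$ is at most $1+C\eta$. So the factor $\alpha$ cannot be lowered even when $\delta$ denotes this constant, as it does in [8].

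**Example 6.3 (abnormal terms are needed, and the normal one adds information).** Let $0<\lambda<1$. Consider

$$y'=y+u,\qquad z'=-z+v,\qquad(u,v)\in[0,1]\times[-1,1],$$

with initial state $(0,0)$ and $\ell=1-u+(2+\lambda)h(y)+z^2+v^2$. The problem splits, and $W(y,z)=W_1(y)+Q(z)$. Here $W_1$ is Hölder with exponent $\lambda$ by Proposition 3.3, while $Q$ is convex and $0\le Q(z)\le z^2$. Theorem 5.1 applies with $\alpha=0$.

If $u\not\equiv0$, then $y$ is nondecreasing and reaches $1$ at some time $\tau$. The gain before $\tau$ is

$$\int_0^\tau e^{-\lambda s}u\,ds\le e^{(1-\lambda)\tau}\int_0^\tau e^{-s}u\,ds=e^{-\lambda\tau},$$

and the loss after $\tau$ is at least $(1+\lambda)e^{-\lambda\tau}/\lambda$. Thus $(\bar u,\bar v)=(0,0)$ is the unique optimal control.

A classical normal co-state would satisfy $p_y(t)=p_y(0)e^{-t}$ and $p_y(t)+e^{-\lambda t}\le0$, which is impossible for large $t$. So $k\ge1$ is unavoidable, although the Hölder exponent of $W$ may be arbitrarily close to one.

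The abnormal alternative of [8, Theorem 5.1] must therefore hold, necessarily with a positive multiple of $(-e^{-t},0)$. This co-state satisfies that alternative for *every* control $(0,v(\cdot))$.

By contrast, suppose that $(0,v(\cdot))$ satisfies (5.1)–(5.3). The $z$-component of a supergradient of $W$ at $(y,z)$ equals $Q'(z)$, and by convexity its modulus is at most $4|z|$. By Lemma 2.1 b), the $z$-components of $p_1(0),\dots,p_k(0),p(0)$ vanish. Those of the $p_j$ then vanish for all $t$, and (5.2) says that $v(t)$ is the projection of $e^{\lambda t}p_z(t)/2$ onto $[-1,1]$. Together with

$$z'=-z+v,\qquad p_z'=p_z+2e^{-\lambda t}z,\qquad z(0)=p_z(0)=0,$$

this gives a locally Lipschitz Cauchy problem whose only solution is zero. Hence $v\equiv0$: Theorem 5.1 determines the component of the control that the abnormal principle leaves free.

## 7. Appendix

### 7.1. Proof of Lemma 2.1

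a) We argue by induction on the dimension. If $q_i$ has a bounded subsequence, take $k=0$. Otherwise we may assume that $|q_i|\to\infty$ and $q_i/|q_i|\to\xi_1$. Then $a_i^1=\langle q_i,\xi_1\rangle\to+\infty$, and the vectors $q_i-a_i^1\xi_1$ lie in $\xi_1^\perp$ and are $o(a_i^1)$. It remains to apply the induction hypothesis to these vectors.

b) Suppose that some $\langle\xi_j,\nu\rangle$ is nonzero, and take the smallest such $j$. Then $\langle q_i,\nu\rangle=a_i^j(\langle\xi_j,\nu\rangle+o(1))$, and the upper bound forces $\langle\xi_j,\nu\rangle<0$. If all these numbers vanish, then $\langle q_i,\nu\rangle\to\langle\xi,\nu\rangle$, so $\langle\xi,\nu\rangle\le b$. For the last statement, apply the first to both $(\nu,b)$ and $(-\nu,-b)$. □

### 7.2. Proof of Lemma 2.2

Let $s=|y-x|/\rho$. Dividing the segment $[x,y]$ into at most $1+s$ pieces of length at most $\rho$, we get $\varphi(y)-\varphi(x)\le(1+s)\omega$. Therefore

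$$0\le\varphi_\rho(x)-\varphi(x)\le\omega(1+s-s^2),$$

which implies $s\le2$ and $\varphi_\rho(x)-\varphi(x)\le2\omega$. Finally, the maximality of $y$ gives, for all $z\in B(x_0,r)$,

$$\varphi(z)\le\varphi(y)+\frac{2\omega}{\rho^2}\langle y-x,z-y\rangle+\frac{\omega}{\rho^2}|z-y|^2 .$$

If $y$ is an interior point, this proves the last assertion. □
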